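# Asymptotically optimal novelty detection under composite nulls with finite-sample false discovery rate guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study novelty detection when typical measurements need not share one distribution. The null hypothesis may be any known class of densities, a finite bag of densities observed only through samples, or the class of densities stochastically dominated by a member of such a bag. Marandon, Lei, Mary and Roquain left the last two cases open. We show that their suggested remedy for dominance nulls, AdaDetect with increasing scores, can have false discovery rate (FDR) arbitrarily close to one.

We propose WitnessDetect, a randomized procedure that learns rejection regions together with a *witness*, a nonnegative function that bounds the false discoveries in expectation. For independent observations it controls the FDR in finite samples, whatever the learner. Our main result is a converse. At any i.i.d. mixture, every FDR-controlling procedure is nearly matched by a witness procedure that is tuned to the mixture and given a constant factor more data.

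We also give a necessary and sufficient condition for consistent detection when the expected number of novelties diverges. Finally, in each of the three settings, a single procedure asymptotically makes as many discoveries as any FDR-controlling procedure, at every fixed mixture. A variant does the same for true discoveries under the least favorable decomposition of the mixture.

## 1 Introduction

### 1.1 Novelty detection with composite nulls

The data consist of:

- a test sample $X_1,\dots,X_m$ of independent measurements with unknown laws $P_1,\dots,P_m$;
- possibly $K$ null training samples (NTS) of size $n$, the $k$-th drawn from an unknown law $P_{0,k}$.

The point $X_i$ is typical if $P_i$ belongs to a null class $\mathcal N$, and is a novelty otherwise. We want to report many novelties while controlling the FDR.

The class $\mathcal N$ often has more than one element. A survey may contain several known types of stars in unknown proportions. A clinical profile may be of interest only if its markers are higher than usual. Marandon et al. (2024, Section 8.1) list these two situations, heterogeneous and directional nulls, as the first two limitations of AdaDetect. Both are cases of a general question: for an arbitrary null class, how much power is compatible with finite-sample FDR control, and can one procedure attain it without knowing the alternative?

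### 1.2 Existing strategies

When $\mathcal N$ is known, one can apply the procedure of Benjamini and Hochberg (1995, BH) to worst-case $p$-values. This has two drawbacks:

- (i) the shape of the rejection region is fixed in advance;
- (ii) every null is charged as if it had the least favorable law, even when the test sample shows that this law is rare.

For a single null law, BONuS (Yang et al., 2021) and AdaDetect solve (i) by hiding null measurements among the test points. AdaDetect builds on Bates et al. (2023) and Mary and Roquain (2022), and Lee et al. (2026) give a full conformal version. These methods rely on exchangeability of the nulls, which composite nulls destroy. The optimality theorem for AdaDetect compares threshold rules under the marginal FDR.

Issue (ii) has been addressed for particular classes. Examples are null-proportion estimators (Storey et al., 2004; Gao and Roquain, 2026), mirror counts (Barber and Candès, 2015; Lei et al., 2021), and methods for union nulls (Deng et al., 2024; Liu and Lin, 2026). The closest work is Chi (2010). For a known finite bag on the real line, it maximizes tail probabilities over the null mixtures compatible with the data, and controls the FDR up to a remainder. Our functional $\sigma_F$ below is the population form of that idea. For one null law it reduces to the maximal null component of Blanchard et al. (2010).

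Optimality among *all* procedures has been studied in fully known two-group models by Heller and Rosset (2021) and Nie and Wu (2023). The latter show that one must in general randomize between rejection regions, a device that we borrow.

| Method | Finite-sample FDR | Composite null | Null from samples | Learned region |
|---|---|---|---|---|
| BH, worst-case $p$-values | yes | yes | no | no |
| Chi (2010) | with remainder | finite bag | no | no |
| Nie and Wu (2023) | model known | no | no | no |
| AdaDetect | yes | no | yes | yes |
| WitnessDetect | yes | yes | yes | yes |

*Table 1: Settings covered by each method.*

### 1.3 Contributions

Suppose that a region $A$ and a function $h\ge0$ satisfy $Q(A)\le\int h\,dQ$ for every null law $Q$. Then $\sum_i h(X_i)$ overestimates, on average, the number of nulls in $A$, whichever null laws are present. We call $h$ a witness. WitnessDetect learns the region and the witness, checks the inequality on the NTS if necessary, and adds $\sup h$ to the sum. Our theme is that, up to constant factors in sample size, this is the only mechanism needed for FDR control.

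All results assume independent observations with densities. The power results assume an i.i.d. test sample.

- In Section 3 we show that AdaDetect with increasing scores fails for directional nulls in dimension two. We prove that WitnessDetect controls the FDR with any learner.
- In Section 4 we identify the best witness by duality and construct a learner.
- In Section 5.1 we extract from *any* valid procedure a witness of explicitly bounded size. This gives upper and lower bounds on the optimal power at all sample sizes, with constants free of the dimension and of the null laws.
- In Section 5.2 we characterize consistent detection, for bounded $K$ and a diverging expected number of novelties.
- In Section 5.3 we prove that one procedure attains the asymptotic power envelope at every fixed mixture. When the null class is known, it can be any set of densities.

## 2 Preliminaries

### 2.1 Notation

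Let $\mathcal Z$ be a standard Borel space with a known $\sigma$-finite measure $\lambda$, which we replace by an equivalent probability measure. Let $\mathcal P$ be the set of laws having a density with respect to $\lambda$. We write $Pf=\int f\,dP$, $f_\pm=\max(\pm f,0)$, and $\|f\|$ for the $\lambda$-essential supremum of $|f|$. The total variation distance is $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$. All functions are measurable.

**Assumption 1.** The $X_i\sim P_i$ and the NTS points $Y_{k,j}\sim P_{0,k}$ ($k\le K$, $j\le n$) are independent, with laws in $\mathcal P$.

We consider three settings. Each comes with a convex cone $\mathcal U$ of bounded functions.

- **Known class.** Here $K=0$ and $\mathcal N\subset\mathcal P$ is any known nonempty set. The cone $\mathcal U$ consists of the bounded $u$ with $Qu\le0$ for all $Q\in\mathcal N$. All conditions and terms involving the NTS are dropped.
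- **Bag.** Here $\mathcal N=\{P_{0,1},\dots,P_{0,K}\}$, and $\mathcal U$ consists of all bounded functions.
- **Directional.** Here $\mathcal Z=\mathbb R^d$, $\lambda$ is equivalent to Lebesgue measure, and $\mathcal U$ consists of the bounded entrywise nondecreasing functions. We write $Q\preceq P$ if $Qu\le Pu$ for all $u\in\mathcal U$. The null class is $\mathcal N=\{Q\in\mathcal P: Q\preceq P_{0,k}\text{ for some }k\}$.

### 2.2 Criteria

Let $\mathcal H_0=\{i:P_i\in\mathcal N\}$. A procedure is a possibly randomized map from the data to a set $R\subset\{1,\dots,m\}$. It is **$\alpha$-valid**, for $\alpha\in(0,1)$, if
$$\mathrm{FDR}(R)=\mathbb E\,\frac{|R\cap\mathcal H_0|}{|R|\vee1}\le\alpha$$
for all laws satisfying Assumption 1. Power criteria are given in Section 4.1.

### 2.3 The method

A **design** $D$ consists of a function $u\in\mathcal U$ and finitely many triples $(q_s,\varphi_s,r_s)$. Here $q_s\ge0$, $\sum_sq_s\le1$, $\varphi_s:\mathcal Z\to[0,1]$ and $r_s>0$. The function $\varphi_s$ is a randomized rejection region, $q_s$ is the probability of using it, and $r_s$ is a guess of its mass. Define
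$$\bar\varphi=\sum_sq_s\varphi_s,\qquad w=\sum_s\frac{q_s\varphi_s}{r_s},\qquad h=(w-u)_+ .$$
The function $h$ is the witness of the design. Since $w\ge0$,
$$w\le h+u\qquad\text{and}\qquad u_-\le h.\tag{1}$$

WitnessDetect has four steps.

1. Set aside a prespecified, possibly empty, part of each sample, and compute a design from it by any algorithm. In steps 2–4, the indices and the sizes $m,n$ refer to the remaining data.
2. Draw $s$ with probability $q_s$, and return $\emptyset$ with the leftover probability. Flag each $i$ independently with probability $\varphi_s(X_i)$. Let $A$ be the flagged set.
3. Compute
$$\gamma_X=1\wedge\frac{\alpha|A|}{r_s\big(\|h\|+\sum_ih(X_i)\big)},\qquad \gamma_Y=1\wedge\min_{k\le K}\frac{\sum_ju_-(Y_{k,j})}{\|u_+\|+\sum_ju_+(Y_{k,j})}.$$
A fraction with zero denominator counts as $+\infty$, and $\gamma_Y=1$ for a known class.
4. Return $A$ with probability $\gamma_X\gamma_Y$, and $\emptyset$ otherwise.

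**Example 2.1.** Let $\mathcal N$ be the super-uniform densities on $[0,1]$. Use one region $\varphi=\mathbf 1_{[0,t]}$ with $q=1$, and take $u=(\varphi-h_0)/r$ for some $h_0\ge0$. Then $\gamma_X=1$ exactly when $\|h_0\|+\sum_ih_0(X_i)\le\alpha|A|$. Three choices give familiar estimates of the number of false discoveries:

- $h_0\equiv t$ gives the BH estimate, with $m+1$ in place of $m$;
- $h_0=t\mathbf 1_{(c,1]}/(1-c)$ gives Storey's estimate;
- $h_0=\mathbf 1_{[1-t,1]}$ gives the mirror estimate of Barber and Candès.

Thus $\|h\|$ is the general form of the usual "$+1$" correction.

## 3 FDR control

We first explain why a new method is needed, and then state its guarantee.

### 3.1 Increasing scores are not enough

AdaDetect pools $\ell$ calibration nulls with the test sample and fits a score that is symmetric in the pooled points. It then applies BH to the conformal $p$-values. For directional nulls, Marandon et al. suggest restricting the score to be entrywise increasing.

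**Proposition 3.1.** *Let $d=2$ and $K=1$. There is a score, symmetric in the pooled points and strictly increasing in each coordinate of its argument, with the following property. Whenever $\alpha(\ell+1)\ge1$, the FDR of AdaDetect has supremum $1$ over independent Gaussian data with $P_i\preceq P_{0,1}$ for all $i$.*

The proof is in Section A.1. If the pooled points are pairwise incomparable, monotonicity places no constraint on their scores. A small downward shift then tells the learner which points belong to the test sample.

### 3.2 Finite-sample guarantee

**Theorem 3.2.** *In each of the three settings, WitnessDetect is $\alpha$-valid for all sample sizes and for any learner in step 1.*

The proof, in Section A.2, applies the classical leave-one-out argument twice. It needs no union bound over the $K$ null laws. Step 4 is in the spirit of the randomized e-value procedures of Xu and Ramdas (2023).

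*Remark 3.3.* Lowering the acceptance probability in step 4 preserves validity. One may therefore use a single nonrandomized region and return $A$ only when $\gamma_X=\gamma_Y=1$. This version is deterministic given the design.

## 4 Constructing designs

We now describe what a learner should aim for, and give one learner.

### 4.1 Assumptions and notation

**Assumption 2.** The test points are i.i.d. with law $F\in\mathcal P$.

This assumption concerns only the distribution at which power is evaluated. Validity is still required under Assumption 1.

The **profile** of a procedure is
$$b_R(x)=\frac1m\sum_{i=1}^m\mathbb P(i\in R\mid X_i=x).$$
In a two-group model $F=\nu+\mu$, with null part $\nu$ and novelty part $\mu$, the expected number of true discoveries is $m\,\mu b_R$.

The data do not determine this decomposition. Let $\mathcal K(F)$ be the set of measures $\nu\le F$ that are total variation limits of finite nonnegative combinations of null laws. For $\theta\in[0,1]$ put
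$$\sigma_F(g)=\sup_{\nu\in\mathcal K(F)}\nu g,\qquad U_\theta(b)=Fb-\theta\,\sigma_F(b).$$
Then $mU_0(b_R)$ is the expected number of discoveries. Likewise, $mU_1(b_R)$ is the expected number of true discoveries under the least favorable decomposition of $F$. It is the actual expected number if the true null part is the greatest element of $\mathcal K(F)$, which is the identifiability condition of Blanchard et al. (2010).

**Definition 4.1.** A function $u\in\mathcal U$ is **$\delta$-safe** if $P'u\le0$ for every $P'\in\mathcal P$ such that $\mathrm{TV}(P',P_{0,k})\le\delta$ for some $k$. For a known class, every $u\in\mathcal U$ is $\delta$-safe. For $M\in(0,\infty]$ and $N\in(1,\infty]$, let $\mathcal D(M,N)$ be the set of designs such that
$$r_s=F\varphi_s\ \text{ for all }s,\qquad Fh\le\alpha,\qquad\|h\|\le\alpha M,\qquad u\text{ is }(1/N)\text{-safe}.$$

A safe function satisfies $Qu\le0$ for every null $Q$. The numbers $M$ and $N$ measure how many test points and NTS points the design needs. The candidate power envelope is
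$$\Gamma_\theta=\sup\{U_\theta(\bar\varphi):D\in\mathcal D(\infty,\infty)\}.$$

### 4.2 Optimal witness and optimal score

**Theorem 4.2.** *In each setting, for every $F\in\mathcal P$ and every bounded $g\ge0$,*
$$\sigma_F(g)=\inf\{F(g-u)_+:\ u\text{ is }0\text{-safe}\}.\tag{2}$$
*Moreover, if $X,X'$ are independent with law $F$,*
$$\Gamma_0=\sup\big\{\mathbb E[w(X)\wedge w(X')]:\ w\ge0\text{ bounded},\ Fw\le1,\ \sigma_F(w)\le\alpha\big\}.\tag{3}$$

The proof is in Section B. By (2), witnesses recover everything that $F$ reveals about the largest possible null mass of a region. Fitting one amounts to minimizing a hinge loss under linear constraints. Formula (3) is a concave program for an optimal score $w$, whose level sets are the regions to use.

### 4.3 A universal learner

A *candidate* is a pair $c=(D,v)$ formed by a design and a function $v\in\mathcal U$. Its value is $V(c)=F\bar\varphi-\theta F(\bar\varphi-v)_+$. We call it *strict* if, for all $s$ and $k$,
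$$F\varphi_s>r_s,\qquad Fh<\alpha,\qquad P_{0,k}u<0,\qquad P_{0,k}v<0.\tag{4}$$

For integers $S$ and $T$, the candidates with $S$ regions and $\|u\|,\|v\|\le T$ form a subset of the separable space $\mathbb R^{2S}\times L^1(\lambda)^{S+2}$. Choose a countable dense subset of each of these sets, and enumerate their union as $c_1,c_2,\dots$. This list depends neither on $F$ nor on the $P_{0,k}$. Let $\mathcal F_L$ collect the functions $\varphi_s,\bar\varphi,h,u,v,(\bar\varphi-v)_+$ of the first $L$ candidates.

Put $t=m\wedge n$ (or $t=m$ for a known class) and $\tau=t^{-1/8}$. The learner proceeds as follows.

1. Set aside $\lceil\sqrt t\rceil$ points of each sample.
2. Let $L\le t$ be the largest integer with $\sum_{f\in\mathcal F_L}\|f\|^2\le t^{1/8}$.
3. Among $c_1,\dots,c_L$, retain those that satisfy the empirical version of (4) with margin $3\tau$.
4. Output the design of a retained candidate of largest empirical value. If none is retained, output a design with no regions.

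## 5 Power results

We compare WitnessDetect with all valid procedures, including those tailored to the true distribution.

### 5.1 Every valid procedure has a witness

**Theorem 5.1.** *Consider any of the three settings, under Assumptions 1 and 2. Let $\varepsilon\in(0,1]$ and $L_\varepsilon=2\varepsilon^{-1}\log(2+2\varepsilon^{-1}\log m)$.*

*(i) For every $\alpha$-valid procedure $R$ there is a design in $\mathcal D\big(em,\,Kn/(\varepsilon\alpha)\big)$ such that, for all measures $0\le\mu\le F$,*
$$m\,\mu b_R\le(1+\varepsilon)^3\,m\,\mu\bar\varphi+L_\varepsilon .$$

*(ii) Let $R'$ be WitnessDetect with a fixed design in $\mathcal D(M,N)$, where $M,N<\infty$, and with no data set aside. For all measures $0\le\mu\le F$,*
$$m\,\mu b_{R'}\ge\Big(1-\varepsilon-2\sqrt{M/m}-2K\sqrt{N/n}\Big)\,m\,\mu\bar\varphi-\frac1{16\varepsilon}.$$

The proof is in Section C.1. It starts from the weights $\mathbf 1\{i\in R\}/|R|$, which Ignatiadis et al. (2024) use to represent FDR procedures by compound e-values. The new step is to apply validity to mixtures that differ from $F$ by about one observation. Duality turns the resulting inequalities into a witness bounded by $e\alpha m$.

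Combining the two parts gives an approximate complete class theorem.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $\varepsilon\le1/10$ and let $R$ be $\alpha$-valid for sizes $(m,n)$. There is a design, depending on $R$, $F$ and the null class, such that WitnessDetect with sizes $m'\ge m/\varepsilon^2$ and $n'\ge K^3n/(\alpha\varepsilon^3)$ satisfies*
$$\mu b_{R'}\ge(1-10\varepsilon)\,\mu b_R-(L_\varepsilon+1)/m\qquad\text{for all }0\le\mu\le F.$$

Indeed, the factor in (ii) is then at least $1-7\varepsilon$, and $(1+\varepsilon)^{-3}\ge1-3\varepsilon$. For fixed $\varepsilon$, the additive term is negligible once $R$ makes many more than $\log\log m$ true discoveries. The comparison is therefore informative for very sparse novelties.

### 5.2 When is consistent detection possible?

Consider a sequence of problems indexed by $m$. The space, the null class and all laws may vary, but $K$ stays bounded and $n\to\infty$. Let
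$$F=(1-\pi)Q+\pi\bar P,\qquad m\pi\to\infty,$$
where $Q$ is a finite mixture of null laws and $\bar P\in\mathcal P$ is the law of the novelties. We say that *consistent detection is possible* if there are levels $\alpha_m\to0$ and $\alpha_m$-valid procedures whose true discovery rate $\bar Pb_R$ tends to $1$. These procedures may be tailored to the sequence.

**Theorem 5.3.** *In each setting, and for sequences as above, consistent detection is possible if and only if there are functions $\varphi:\mathcal Z\to[0,1]$ and $u\in\mathcal U$, depending on $m$, such that $h=(\varphi-u)_+$ satisfies*
$$\bar P\varphi\to1,\qquad Fh=o(\pi),\qquad\|h\|=o(m\pi),$$
*and $u$ is $(1/N)$-safe for some $1<N=o(n)$. In that case WitnessDetect with a single region is consistent.*

The proof is in Section C.2. The result is a multiple testing counterpart of Kraft's (1955) criterion for the existence of consistent tests. For directional nulls it takes an explicit form.

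**Corollary 5.4.** *In Theorem 5.3, take the directional setting with $K=1$ and $\limsup\pi<1$. Consistent detection is possible if and only if $n\pi\to\infty$ and there are increasing sets $E$ with $\bar P(E)\to1$ and $P_{0,1}(E)=o(\pi)$.*

This criterion does not involve $Q$, so it does not help that the test nulls lie far below $P_{0,1}$. The condition $n\pi\to\infty$ matches the scale found by Mary and Roquain (2022) for a simple null and a fixed score. For a bag of nulls, in contrast, the composition of the test sample can be exploited.

**Example 5.5.** On $\mathcal Z=\{1,2,3\}$, let $P_{0,1}=Q$ be the point mass at $1$, let $P_{0,2}$ be uniform on $\{2,3\}$, and let $\bar P$ be the point mass at $3$. Every nonrandomized $p$-value function valid for both nulls is at least $1/2$. Hence BH rejects nothing at levels $\alpha<1/2$.

Now take $N=\sqrt{n/\pi}$, $\varphi=\mathbf 1_{\{3\}}$ and $u=\mathbf 1_{\{3\}}-2\cdot\mathbf 1_{\{2\}}-1/N$. This $u$ is $(1/N)$-safe for $N\ge4$, and $h=2\cdot\mathbf 1_{\{2\}}+1/N$. Theorem 5.3 gives consistency whenever $(m\wedge n)\pi\to\infty$.

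### 5.3 One procedure attains the envelope

The designs above depend on the true distribution. For a fixed distribution, this knowledge is asymptotically unnecessary.

**Theorem 5.6.** *Fix one of the three settings, $\alpha\in(0,1)$ and $\theta\in[0,1]$. Let $R^*$ be WitnessDetect with the learner of Section 4.3. Then $R^*$ is $\alpha$-valid for all sample sizes. Under Assumptions 1 and 2, for all fixed $F,P_{0,1},\dots,P_{0,K}\in\mathcal P$,*
$$\lim_{m,n\to\infty}U_\theta(b_{R^*})=\lim_{m,n\to\infty}\ \sup_{R\ \alpha\text{-valid}}U_\theta(b_R)=\Gamma_\theta .$$

The proof is in Section C.4. With $\theta=0$, the procedure is asymptotically uniformly most powerful for the expected number of discoveries. With $\theta=1$, it is asymptotically maximin for true discoveries at every $F$ simultaneously. No smoothness, monotone likelihood ratio or least favorable null is required.

## 6 Conclusion and discussion

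Under independence, witnesses give finite-sample FDR control for composite nulls. At i.i.d. mixtures they also account for the power of every valid procedure, up to the factors in Theorem 5.1. In particular, heterogeneous and directional nulls admit learned procedures that are valid and asymptotically optimal in the sense of Theorem 5.6.

### 6.1 Limitations

- **Dependence.** We assume independence, whereas AdaDetect needs only exchangeability. The upper bounds on power concern i.i.d. test samples, not fixed lists of distinct novelty laws.
- **Splitting and randomization.** Test points used for learning are never reported. The envelope allows randomization between regions, so the realized false discovery proportion need not concentrate.
- **Constants.** Corollary 5.2 uses larger samples than the competitor, and we do not claim that its factors are sharp.
- **Learning.** The learner of Section 4.3 is an exhaustive search, and Theorem 5.6 has no rate. The sparse results use designs that depend on the true distribution. We report no numerical experiments.

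### 6.2 Other future work

A natural next step is to fit the hinge problem (2) with flexible function classes. It would also be useful to know how many novelties are needed to learn a witness over a given model.

# Supplementary material

Four lemmas used below are stated and proved in Section D.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

Let $W_1,\dots,W_{\ell+m}$ be the pooled points. Put $T(z)=z_1+z_2$ and $a_i=\#\{j:T(W_j)\ge T(W_i)\}$. With $\Phi$ the standard normal distribution function, define
$$g(z)=\Phi(T(z))+\sum_ia_i\mathbf 1\{W_i\le z\}.$$
This score is symmetric in the pooled points and strictly increasing in each coordinate of $z$.

Let $P_{0,1}$ be the law of $(\xi+\eta^2\xi',-\xi+\eta^2\xi')$, where $\xi,\xi'$ are independent standard normal variables. Let each $P_i$ be its translate by $-(\eta,\eta)$. All hypotheses are then null.

As $\eta\downarrow0$, two events have probability tending to one. First, the pooled points are pairwise incomparable, because they converge to distinct points of the antidiagonal. Second, $T$ is smaller at every test point than at every calibration point.

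On these events $g(W_i)=\Phi(T(W_i))+a_i$, with $a_i\ge\ell+1$ for test points and $a_i\le\ell$ for calibration points. All conformal $p$-values equal $1/(\ell+1)\le\alpha$. BH therefore rejects every hypothesis, and the false discovery proportion is $1$. ∎

### A.2 Proof of Theorem 3.2

Condition on the data set aside, so that the design is fixed. Let
$$\rho=1\vee\max_k\frac{P_{0,k}u_+}{P_{0,k}u_-}\in[1,\infty],$$
with the convention $0/0=0$. For a known class let $\rho=1$.

*The NTS factor.* We claim that $\mathbb E\gamma_Y\le1/\rho$. This is trivial if $\rho=1$. Otherwise take a maximizing $k$, for which $P_{0,k}u_+>0$. Lemma D.1 gives
$$\mathbb E\gamma_Y\le\sum_jP_{0,k}u_-\ \mathbb E\frac1{\|u_+\|+\sum_{j'\ne j}u_+(Y_{k,j'})}\le\frac{P_{0,k}u_-}{P_{0,k}u_+}=\frac1\rho .$$
If $\rho=\infty$, nothing is rejected. Assume from now on that $\rho<\infty$.

*The witness inequality.* We claim that $Qw\le\rho\,Qh$ for every null $Q$. For a known class this follows from (1). Otherwise $Q=P_{0,k}$ or $Q\preceq P_{0,k}$ for some $k$. Both $u$ and $-u_-$ belong to $\mathcal U$, so
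$$Qu\le P_{0,k}u\le(\rho-1)P_{0,k}u_-\le(\rho-1)Qu_- .$$
The two inequalities in (1) now prove the claim.

*Conclusion.* If $\|h\|=0$, then $Qw=0$ for all nulls, so almost surely no null is flagged. Otherwise,
$$\frac{\mathbf 1\{i\in A\}\,\gamma_X}{|A|\vee1}\le\frac{\alpha\,\mathbf 1\{i\in A\}}{r_s\big(\|h\|+\sum_{j\ne i}h(X_j)\big)}.$$
Average over $s$ and the flags, and use independence and Lemma D.1:
$$\mathrm{FDR}\le\alpha\,\mathbb E\gamma_Y\sum_{i\in\mathcal H_0}P_iw\ \mathbb E\frac1{\|h\|+\sum_{j\ne i}h(X_j)}\le\alpha\sum_{i=1}^mP_ih\ \mathbb E\frac1{\|h\|+\sum_{j\ne i}h(X_j)}\le\alpha.\qquad∎$$

## B Proofs for Section 4

We prove Theorem 4.2, using the cone $\mathcal C_0$ and the excess mass $\Delta$ defined in Section D.

*Proof of (2).* If $u$ is $0$-safe and $\nu\in\mathcal K(F)$, then $\nu u\le0$. Hence $\nu g\le\nu(g-u)_+\le F(g-u)_+$.

For the reverse inequality, take integers $B>\|g\|$ and set $s_B=\sup_{\nu\in\mathcal C_0}\{\nu g-B\Delta(\nu)\}$. Since $\nu g\le\|g\|(1+\Delta(\nu))$, this is a nonincreasing sequence in $[0,\|g\|]$. By Lemma D.3, the infimum in (2) is at most $\lim s_B$.

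Choose $\nu_B\in\mathcal C_0$ with $\nu_Bg-B\Delta(\nu_B)\ge(s_B-1/B)_+$. Then $\Delta(\nu_B)\le\|g\|/(B-\|g\|)\to0$. The densities of $\nu_B\wedge F$ with respect to $F$ take values in $[0,1]$, so a subsequence converges weakly in $L^2(F)$. Along this subsequence, $\nu_B$ converges weakly in $L^1(\lambda)$ to some $\nu\le F$. A convex set has the same weak and norm closures, so $\nu\in\mathcal K(F)$. Finally, $\nu g=\lim\nu_Bg\ge\lim s_B$.

*Proof of (3).* A design in $\mathcal D(\infty,\infty)$ has $Fw\le1$ and, by (2), $\sigma_F(w)\le\alpha$. Moreover,
$$\mathbb E[w(X)\wedge w(X')]\ge\sum_s\frac{q_s}{r_s}\mathbb E[\varphi_s(X)\varphi_s(X')]=F\bar\varphi .$$

Conversely, let $w$ be feasible in (3). Approximating it uniformly from below and discarding $F$-null level sets, we may assume that $w=\sum_sc_s\mathbf 1_{E_s}$. Here the sum is finite, $c_s>0$, and the $E_s$ are nested with $F(E_s)>0$. Take $\varphi_s=\mathbf 1_{E_s}$, $r_s=F(E_s)$ and $q_s=c_sr_s$. Then
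$$\sum_sq_s=Fw\le1,\qquad F\bar\varphi=\sum_sc_sr_s^2=\mathbb E[w(X)\wedge w(X')].$$
By (2), for each $\eta>0$ some $0$-safe $u$ has $F(w-u)_+\le\alpha+\eta$. Multiplying $u$ and all $q_s$ by $\alpha/(\alpha+\eta)$ gives a design in $\mathcal D(\infty,\infty)$. Let $\eta\downarrow0$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Part (i), step 1: the witness.** Put $\alpha'=(1+\varepsilon)\alpha$ and $\delta=\varepsilon\alpha/(Kn)$. With the notation of Lemma D.2, let $\bar w=\int w_y\,\Pi(dy)$, a function with values in $[0,m]$.

For $\nu\in\mathcal C_\delta$, the law $\Pi'$ in that lemma satisfies $\mathrm{TV}(\Pi,\Pi')\le Kn\delta=\varepsilon\alpha$. Hence $\Pi f\le\alpha'$, and
$$\nu\bar w\le\alpha'e^{m\Delta(\nu)}.$$
If $m\Delta(\nu)\le1$, the right side is at most $\alpha'(1+em\Delta(\nu))$. Otherwise apply the bound to $\nu'=\nu/(m\Delta(\nu))$, which satisfies $\Delta(\nu')\le1/m$. This gives $\nu\bar w\le\alpha'em\Delta(\nu)$. In both cases,
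$$\nu\bar w\le\alpha'+e\alpha'm\,\Delta(\nu).$$
Lemma D.3 now provides a $\delta$-safe function $\bar u$ with
$$F(\bar w-\bar u)_+\le\alpha',\qquad\|(\bar w-\bar u)_+\|\le e\alpha'm.\tag{5}$$

**Step 2: the regions.** Let $J=1+\lfloor\log m/\log(1+\varepsilon)\rfloor$. For $s=1,\dots,J$, consider the event
$$\Omega_s=\{(1+\varepsilon)^{s-1}\le|R|<(1+\varepsilon)^s\},$$
and keep the indices with $p_s=\mathbb P(\Omega_s)>0$. Define
$$\psi_s(x)=\frac1{mp_s}\sum_i\mathbb P(i\in R,\ \Omega_s\mid X_i=x).$$
Then $b_R=\sum_sp_s\psi_s$ holds $F$-almost everywhere, and $mF\psi_s=\mathbb E[\,|R|\mid\Omega_s]\ge(1+\varepsilon)^{s-1}$. Consequently,
$$\bar w\ge\sum_s\frac{mp_s\psi_s}{(1+\varepsilon)^s}\ge\frac1{1+\varepsilon}\sum_s\frac{p_s\psi_s}{F\psi_s}.\tag{6}$$

The function $\psi_s$ may exceed one, so we truncate it. Set
$$\chi_s=\frac{\psi_s}{1+\varepsilon},\qquad\varphi_s=\chi_s\wedge1,\qquad r_s=F\varphi_s,\qquad\kappa_s=\frac{r_s}{F\chi_s},\qquad q_s=\frac{p_s\kappa_s}{(1+\varepsilon)^2},$$
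and $u=\bar u/(1+\varepsilon)$. Since $r_s>0$ and $\kappa_s\le1$, this is a design. By (6),
$$w=\frac1{(1+\varepsilon)^2}\sum_s\frac{p_s\varphi_s}{F\chi_s}\le\frac{\bar w}{1+\varepsilon}.$$
Thus $h\le(\bar w-\bar u)_+/(1+\varepsilon)$, and (5) shows that the design lies in $\mathcal D(em,1/\delta)$.

**Step 3: the cost of truncation.** The function
$$b_R-(1+\varepsilon)^3\bar\varphi=(1+\varepsilon)\sum_sp_s(\chi_s-\kappa_s\varphi_s)$$
is nonnegative $F$-almost everywhere. Its $\mu$-integral is therefore at most its $F$-integral, which equals
$$(1+\varepsilon)\sum_sp_s(1-\kappa_s^2)F\chi_s\le2\sum_sp_sF(\psi_s-1-\varepsilon)_+ .\tag{7}$$
Here we used $1-\kappa_s^2\le2(1-\kappa_s)$ and $(1-\kappa_s)F\chi_s=F(\chi_s-1)_+$.

Let $E_s=\{\psi_s>1+\varepsilon\}$ and $\Xi_s=\#\{i:X_i\in E_s\}-(1+\varepsilon)mF(E_s)$. Dropping the condition $i\in R$ in the definition of $\psi_s$ gives
$$m\sum_sp_sF(\psi_s-1-\varepsilon)_+\le\sum_s\mathbb E[\mathbf 1_{\Omega_s}\Xi_s]\le\mathbb E\max_s(\Xi_s)_+ .$$
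Since $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$, the binomial moment generating function gives $\mathbb Ee^{\varepsilon\Xi_s}\le1$. By Jensen's inequality, $\mathbb E\max_s(\Xi_s)_+\le\varepsilon^{-1}\log(J+1)$. As $J+1\le2+2\varepsilon^{-1}\log m$, the right side of (7) is at most $L_\varepsilon/m$. This proves (i).

**Part (ii).** We may assume $M\le m/4$ and $N\le n$, since otherwise the bound is trivial. For $x,y\ge0$ and $z>0$, we have
$$1\wedge\frac xy\ge\Big(1\wedge\frac xz\Big)\Big(1\wedge\frac zy\Big)\ge1-\frac{(z-x)_+}z-\frac{(y-z)_+}z.\tag{8}$$

Condition on $X_i$, on the choice of $s$, and on $i$ being flagged. Apply (8) to $\gamma_X$ with $x=\alpha|A|/r_s$, $y=\|h\|+\sum_jh(X_j)$ and $z=\alpha m$. Since $|A|-1$ is binomial with parameters $m-1$ and $r_s$, the first loss in (8) has mean at most
$$\frac1{2\sqrt{mr_s}}\le\varepsilon+\frac1{16\varepsilon mr_s}.$$
Next, $y\le2\alpha M+\sum_{j\ne i}h(X_j)$. This sum has mean at most $\alpha m$ and variance at most $\alpha^2mM$. The second loss thus has mean at most $2M/m+\frac12\sqrt{M/m}\le2\sqrt{M/m}$.

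We turn to $\gamma_Y$. Put $a=\|u_+\|$. If $a=0$, then $\gamma_Y=1$. Otherwise fix $k$. Lemma D.4 gives $c>0$ such that $\beta=P_{0,k}(u_-\wedge c)$ satisfies $\beta\ge P_{0,k}u_+$ and $a,c\le N\beta$. Apply (8) with
$$x=\sum_j(u_-\wedge c)(Y_{k,j}),\qquad y=a+\sum_ju_+(Y_{k,j}),\qquad z=n\beta .$$
The two losses have total mean at most
$$\frac{\frac12\sqrt{nc\beta}+a+\frac12\sqrt{na\beta}}{n\beta}\le\frac Nn+\sqrt{\frac Nn}\le2\sqrt{\frac Nn}.$$
Summing over $k$ gives $\mathbb E(1-\gamma_Y)\le2K\sqrt{N/n}$.

Since $\gamma_X\gamma_Y\ge1-(1-\gamma_X)-(1-\gamma_Y)$, we obtain, almost everywhere,
$$b_{R'}\ge\Big(1-\varepsilon-2\sqrt{M/m}-2K\sqrt{N/n}\Big)\bar\varphi-\frac w{16\varepsilon m}.$$
Integrate against $\mu$ and use $\mu w\le Fw\le1$. ∎

### C.2 Proof of Theorem 5.3

*Sufficiency.* Let $r=F\varphi$, so that $r\ge\pi/2$ eventually. Use the single region $\varphi$ with $q=1$ and the function $u/r$. The witness is then $h/r$. Put
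$$\alpha_m=\frac1m+\Big(\frac{Fh}r\vee\frac{\|h\|}{rm}\Big)^{1/2}\longrightarrow0 .$$
For large $m$, the design lies in $\mathcal D(\alpha_mm,N)$ at level $\alpha_m$. Theorem 3.2 gives validity. Theorem 5.1(ii), with $\mu=\pi\bar P$ and $\varepsilon=(m\pi)^{-1/2}$, gives $\bar Pb_{R'}\to1$.

*Necessity.* Let $R$ be a consistent sequence of procedures, and let $I$ be the set of test points drawn from $\bar P$. Then $|I|/(m\pi)\to1$ in $L^1$, and $\mathbb E[|R\setminus I|/(|R|\vee1)]\le\alpha_m$. Hence $\mathbb P(|R|>2m\pi)\to0$. Replacing $R$ by $\emptyset$ when $|R|>2m\pi$ preserves validity and consistency. So we may assume that $|R|\le2m\pi$ always.

Let $b_y$ be the profile given that the NTS equals $y$, and let $\varphi=b_R=\int b_y\,\Pi(dy)$. Then $\bar P\varphi\to1$ and $(1-\pi)Q\varphi\le2\pi\alpha_m$. Both $b_y$ and $\varphi$ take values in $[0,1]$, so
$$\zeta:=\int F|b_y-\varphi|\,\Pi(dy)\le2(1-\pi)Q\varphi+2\pi\bar P(1-\varphi)=o(\pi).$$

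Let $\delta=L/n$ with $0<L\le n/2$, and take $\nu\in\mathcal C_\delta$ with $\Delta(\nu)\le1/m$. The size restriction on $R$ gives $b_y\le2\pi w_y$. Lemma D.2 therefore yields $\int\nu b_y\,\Pi'(dy)\le2e\pi\alpha_m$. Also,
$$\nu\varphi\le\nu b_y+F|b_y-\varphi|+1/m .$$
Integrate this against $\Pi\wedge\Pi'$, whose mass is at least $(1-\delta)^{Kn}\ge e^{-2KL}$. We obtain
$$\nu\varphi\le e^{2KL}(2e\pi\alpha_m+\zeta)+1/m=:a_m\pi .$$
Letting $L\to\infty$ slowly enough, we have $a_m\to0$.

By rescaling $\nu$ as in Section C.1, we get $\nu\varphi\le a_m\pi(1+m\Delta(\nu))$ for all $\nu\in\mathcal C_\delta$. Lemma D.3 gives a $\delta$-safe $u$ with $Fh\le a_m\pi$ and $\|h\|\le a_mm\pi$. Finally, $N=n/L=o(n)$. For a known class, the same argument applies with no integration over $y$. ∎

### C.3 Proof of Corollary 5.4

Write $P_0=P_{0,1}$. Suppose that $n\pi\to\infty$ and that the sets $E$ exist. Take $N=\sqrt{n/\pi}$, $\varphi=\mathbf 1_E$ and $u=\mathbf 1_E-P_0(E)-1/N$. Then $u$ is $(1/N)$-safe and $h$ is a constant of order $o(\pi)$, so Theorem 5.3 applies.

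Conversely, take $\varphi,u,h$ from Theorem 5.3. Since $Q\preceq P_0$ and $u_-\le h$,
$$P_0u_+\le P_0u_-\le Qu_-\le Fh/(1-\pi)=o(\pi).$$
Also $\varphi\le h+(u_+\wedge1)$ and $\bar Ph\le Fh/\pi\to0$, so $\bar P(u_+\wedge1)\to1$. The increasing set $E=\{u\ge1/2\}$ therefore has the required properties.

Eventually $\|u_+\|\ge1/2$, and Lemma D.4 gives $1/(2N)\le P_0u_-=o(\pi)$. Since $N=o(n)$, it follows that $n\pi\to\infty$. ∎

### C.4 Proof of Theorem 5.6

Validity is Theorem 3.2. We have $U_\theta(b)=\inf_{\nu\in\mathcal K(F)}(F-\theta\nu)b$, where $0\le F-\theta\nu\le F$. So on nonnegative functions, $U_\theta$ is nonnegative, concave and $1$-Lipschitz in $L^1(F)$.

*Upper bound.* The design in Theorem 5.1(i) does not depend on $\mu$. Hence $U_\theta(b_R)\le(1+\varepsilon)^3\Gamma_\theta+L_\varepsilon/m$ for every valid $R$. Let $m\to\infty$ and then $\varepsilon\downarrow0$.

*The list is rich enough.* Take $D\in\mathcal D(\infty,\infty)$ and a $0$-safe $v$. For $\eta\in(0,1)$, replace $r_s,q_s,u,v$ respectively by
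$$(1-\eta)r_s,\qquad(1-\eta)^2q_s,\qquad(1-\eta)u-\eta\alpha/2,\qquad v-\eta .$$
The new witness is at most $(1-\eta)h+\eta\alpha/2$. The new candidate is thus strict, and its value tends to $V(D,v)$ as $\eta\downarrow0$. By (2), the supremum of $V$ over strict candidates is at least $\Gamma_\theta$.

A uniformly bounded sequence that converges in $L^1(\lambda)$ also converges in $L^1(P)$ for every $P\in\mathcal P$. So on each set of candidates used in Section 4.3, $V$ is continuous and strictness is an open condition. It therefore suffices to prove that $\liminf U_\theta(b_{R^*})\ge V(c_j)$ for every strict $c_j$ in the list.

*The learner.* For large $t$, each of the $2(K+1)$ subsamples, set aside or remaining, has at least $\sqrt t$ points. Let $\Omega$ be the event that, in each subsample, every $f\in\mathcal F_L$ has empirical mean within $\tau$ of its expectation. Chebyshev's inequality gives $\mathbb P(\Omega^c)\le2(K+1)t^{-1/8}$.

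Since $L\to\infty$ and $\tau\to0$, the candidate $c_j$ is retained on $\Omega$ for large $t$. The selected candidate $\hat c$ then satisfies $V(\hat c)\ge V(c_j)-4\tau$, and its function $v$ is $0$-safe. By (2),
$$U_\theta(\bar\varphi_{\hat c})\ge V(c_j)-4\tau\quad\text{on }\Omega.\tag{9}$$

Let $m',n'$ be the remaining sample sizes. On $\Omega$, the remaining data satisfy
$$\sum_i\varphi_s(X_i)\ge m'(r_s+\tau),\qquad\sum_ih(X_i)\le m'(\alpha-\tau),\qquad\sum_lu(Y_{k,l})\le-n'\tau .$$
For large $t$, both $\|h\|$ and $\|u\|$ are at most $t^{1/16}\le\tau(m'\wedge n')$. Thus $\gamma_Y=1$, and $\gamma_X=1$ whenever $|A|\ge m'r_s$. The latter condition fails with conditional probability at most $1/(m'\tau^2)\to0$.

With probability tending to one, $R^*$ therefore equals the set produced in step 2 of the method. That set has profile $(m'/m)\,\mathbb E\bar\varphi_{\hat c}$, so $F|b_{R^*}-\mathbb E\bar\varphi_{\hat c}|\to0$. Concavity, nonnegativity and (9) give
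$$U_\theta(b_{R^*})\ge\mathbb E\,U_\theta(\bar\varphi_{\hat c})-o(1)\ge V(c_j)-o(1).\qquad∎$$

## D Useful lemmas

**Lemma D.1.** *Let $B>0$, and let $W_1,\dots,W_p$ be independent with values in $[0,B]$. Then*
$$\sum_i\mathbb EW_i\ \mathbb E\frac1{B+\sum_{j\ne i}W_j}\le1 .$$

*Proof.* By independence, the $i$-th term equals $\mathbb E[W_i/(B+\sum_{j\ne i}W_j)]$. This is at most $\mathbb E[W_i/\sum_jW_j]$, with $0/0=0$. Sum over $i$. ∎

The next two lemmas need some notation. For a known class let $\mathcal N_\delta=\mathcal N$. In the other settings, let $\mathcal N_\delta$ be the union of the null classes generated by all $P'_{0,1},\dots,P'_{0,K}\in\mathcal P$ with $\mathrm{TV}(P'_{0,k},P_{0,k})\le\delta$ for each $k$. Let $\mathcal C_\delta$ be the cone of finite nonnegative combinations of elements of $\mathcal N_\delta$. Write $\Delta(\nu)=(\nu-F)_+(\mathcal Z)$, and note that $\Delta(c\nu)\le c\Delta(\nu)$ for $c\in[0,1]$.

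Let $\Pi$ be the joint law of the whole NTS, denoted $Y$. For a procedure $R$, define under Assumption 2
$$w_y(x)=\sum_{i=1}^m\mathbb E\Big[\frac{\mathbf 1\{i\in R\}}{|R|\vee1}\ \Big|\ X_i=x,\ Y=y\Big].$$
By independence, this is defined for every $x$ and $y$ by substitution. The same convention applies to all conditional probabilities given $X_i=x$ above.

**Lemma D.2.** *Let $R$ be $\alpha$-valid and $\nu\in\mathcal C_\delta$. There are laws $P'_{0,k}\in\mathcal P$ with $\mathrm{TV}(P'_{0,k},P_{0,k})\le\delta$, and a function $f$ with values in $[0,1]$, such that*
$$\nu w_y\le e^{m\Delta(\nu)}f(y)\quad\text{for all }y,\qquad\Pi'f\le\alpha,$$
*where $\Pi'=\bigotimes_k(P'_{0,k})^{\otimes n}$. For a known class, $f$ is a constant that is at most $\alpha$.*

*Proof.* Write $\nu=\sum_lc_lQ_l$ with $Q_l\in\mathcal N_\delta$. In the bag and directional settings, merge the terms attached to the same index $k$. Total variation balls are convex, and $\preceq$ is preserved under mixing. Hence all $Q_l$ are null for one common choice of $(P'_{0,k})_k$.

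Put $\Delta=\Delta(\nu)$ and consider the probability measure
$$G=\frac{\nu+(F-\nu)_+}{1+\Delta}\ \ge\ \frac F{1+\Delta}.$$
Independently for each $i$, set $P_i=Q_l$ with probability $c_l/(1+\Delta)$. With the leftover probability, let $P_i$ be the normalization of $(F-\nu)_+$. Let $I_0$ be the set of indices that receive some $Q_l$. Draw the test sample from these laws, and define
$$f(y)=\mathbb E\Big[\frac{|R\cap I_0|}{|R|\vee1}\ \Big|\ Y=y\Big].$$
Validity, applied conditionally on the $P_i$, gives $\Pi'f\le\alpha$.

On the event $i\in I_0$, the point $X_i$ has sub-probability law $\nu/(1+\Delta)$. The other test points are independent of it and i.i.d. with law $G$. Therefore
$$f(y)\ge(1+\Delta)^{-m}\nu w_y\ge e^{-m\Delta}\nu w_y.\qquad∎$$

**Lemma D.3.** *Let $g\ge0$ be bounded, $a\ge0$, $B>0$ and $\delta\ge0$. Suppose that $\nu g\le a+B\Delta(\nu)$ for all $\nu\in\mathcal C_\delta$. Then some $\delta$-safe $u$ satisfies $F(g-u)_+\le a$ and $\|(g-u)_+\|\le B$.*

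*Proof.* We use the following case of the minimax theorem of Fan (1953). Suppose that $H$ is a compact convex subset of a Hausdorff topological vector space and $C$ is convex. If $\Lambda:H\times C\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_H\sup_C\Lambda=\sup_C\min_H\Lambda$.

Take $H=\{h\in L^\infty(\lambda):0\le h\le B\}$ with the weak-$*$ topology, $C=\mathcal C_\delta$, and $\Lambda(h,\nu)=Fh+\nu(g-h)$. Then
$$\min_h\Lambda(h,\nu)=\nu g-B\Delta(\nu)\le a .$$
So some $h^*:\mathcal Z\to[0,B]$ satisfies $\Lambda(h^*,\nu)\le a$ on the whole cone. Taking $\nu=0$ gives $Fh^*\le a$. Taking large multiples of each $Q\in\mathcal N_\delta$ shows that $g^*=g-h^*$ satisfies $Qg^*\le0$. For a known class or a bag, $u=g^*$ completes the proof.

In the directional setting, let $u(y)=\operatorname{ess\,sup}_{x\le y}g^*(x)$. This function is bounded and nondecreasing. It is measurable because
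$$\{u>c\}=\{y:\lambda(x\le y,\ g^*(x)>c)>0\}$$
is open for every $c$.

We claim that $g^*\le u$ almost everywhere. Otherwise $E=\{g^*>c\ge u\}$ has positive measure for some rational $c$. At a Lebesgue density point $y\in E$, the set $E\cap\{x\le y\}$ has positive measure. This forces $u(y)>c$, a contradiction. Hence $(g-u)_+\le h^*$ almost everywhere.

It remains to check that $u$ is $\delta$-safe. Let $P'\in\mathcal P$ be within $\delta$ of some $P_{0,k}$, and let $\eta>0$. Draw $Y'\sim P'$. Then draw $X'$ from $\lambda$ conditioned on the set $\{x\le Y':g^*(x)>u(Y')-\eta\}$, which has positive measure. The law $Q$ of $X'$ lies in $\mathcal P$ and satisfies $Q\preceq P'$. Thus $P'u\le Qg^*+\eta\le\eta$. Let $\eta\downarrow0$. ∎

**Lemma D.4.** *In the bag or directional setting, let $u$ be $\delta$-safe with $\delta\in(0,1)$ and $a=\|u_+\|>0$. For each $k$ there is $c>0$ such that*
$$P_{0,k}(u_-\wedge c)\ge P_{0,k}u_++\delta(a+c).$$

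*Proof.* Write $P=P_{0,k}$, and choose $z$ with $P(u<z)\le\delta\le P(u\le z)$. Remove mass $\delta$ from $P$, taking all of $\{u<z\}$ and the rest from $\{u=z\}$. Redistribute it according to $\lambda$ conditioned on $\{u>a-\eta\}$. The resulting law lies in $\mathcal P$ and is within $\delta$ of $P$. Using safety and letting $\eta\downarrow0$ gives
$$P(u\vee z)-\delta z+\delta a\le0 .$$
Since $P(u\vee z)\ge z$, this forces $z<0$. With $c=-z$ we have $u\vee z=u_+-(u_-\wedge c)$, and the result follows. ∎
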